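\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1:} }
\newcommand{\epf}{$\blacksquare$\medskip}

\title[Sharp Uniform-in-$P$ Edgeworth Expansions]{Sharp Uniform-in-$P$ Edgeworth Expansions under Weak Cram\'er Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines the accuracy that a weak Cram\'er condition with exponent $b$ guarantees for the Edgeworth expansion of a sum of independent random vectors in $\R^d$. For every $b>0$ and every Borel test function of suitable growth, the error is at most the usual moment term plus a Gaussian modulus of continuity at radius $n^{-1/2-1/b}$, with no logarithmic loss. For ellipsoids and other nondegenerate quadrics with $d\ge5$, the second term improves to $n^{-1-2/b}$. A single discrete distribution shows that both exponents, and the restriction $d\ge5$, are best possible. The bounds hold in finite samples and uniformly over distributions. We apply them to the bootstrap.
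\medskip

\noindent\textsc{Key words.} Edgeworth Expansion; Weak Cram\'er Condition; Quadratic Forms; Correlation Inequalities; Bootstrap
\medskip

\noindent\textsc{AMS Classification: 60F05, 62E20, 62G09}
\end{abstract}

\maketitle

\section{Introduction}

Let $X_{1,n},\dots,X_{n,n}$ be independent centered random vectors in $\R^d$ whose joint law $P$ is only known to lie in a family $\mathscr P_n$. Put
\[
V_{n,P}\equiv\frac1n\sum_{i=1}^n\Var_P(X_{i,n}),\qquad
\zeta_{n,P}\equiv\frac1{\sqrt n}\sum_{i=1}^nV_{n,P}^{-1/2}X_{i,n}.
\]
We ask how well the law of $\zeta_{n,P}$ is approximated by its Edgeworth expansion, uniformly in $P$, when the summands may be discrete.

The classical theory, for which we refer to \citet{BR} (hereafter BR), rests on Cram\'er's condition and so excludes discrete summands. \citet{AP} (hereafter AP) weakened that condition by letting the modulus of the characteristic function come within $c\|t\|^{-b}$ of one. \citet[Theorem 2.1]{Song} turned their expansion into a finite sample bound that is uniform in $P$. With $s\ge3$ bounded moments and $b<2/\max\{s-3,1\}$, his bound for the error on a test function $f$ is
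\begin{equation}\label{song}
Cn^{-(s-2)/2}(1+M_s(f))+C\bar\omega_f(n^{-(s-2)/2};\Phi).
\end{equation}
Here $M_s(f)$ measures the growth of $f$, and $\bar\omega_f(\eps;\Phi)$ is the Gaussian average of the oscillation of $f$ on balls of radius $\eps$. The method of these two papers allows any radius $n^{-\delta}$ with $\delta<1/2+1/b$. For distribution functions of i.i.d.\ real variables with four moments, \citet{Bobkov} obtained the rate $n^{-1}+n^{-1/2-1/b}(\log n)^{1/b}$, together with a converse up to logarithms.

A separate literature uses curvature in place of Cram\'er's condition. For centered balls and i.i.d.\ summands, \citet{Esseen} proved the rate $n^{-d/(d+1)}$. The rate $n^{-1}$ for nondegenerate quadratic forms is due to \citet{BG} for $d\ge9$ and to \citet{GZ} for $d\ge5$. Under moment conditions alone it cannot be improved. See \citet{NSSU} for recent bounds on balls in terms of an effective dimension. In the present paper $d$ is fixed.

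This paper makes three contributions. First, we prove (\ref{song}) for every $b>0$ with the radius $n^{-1/2-1/b}$, and with moduli of smoothness of any order. Second, we show that the gains from curvature and from the weak Cram\'er condition multiply: on nondegenerate quadrics with $d\ge5$, the error is at most
\[
C\big(n^{-(s-2)/2}+n^{-1-2/b}\big).
\]
The exponent contributed by the weak Cram\'er condition is thus doubled. For example, with $b=2$ and six moments the error on ellipsoids is $O(n^{-2})$, while none of the results above gives more than $O(n^{-1})$. Third, we construct one discrete law for which both exponents are attained at all large sample sizes, and for which the second bound fails if $d\le4$.

The first bound comes from exponential tilting and from the spacing of the points where a characteristic function is nearly maximal. The use of such spacing goes back to \citet{Esseen} and \citet{Halasz}. For the second bound we use the symmetrization inequality of \citet{Gotze} and a version of the multiplicative inequality of \citet{BG}. To reach $d=5$, \citet{GZ} reduce their problem to lattices and apply an estimate of \citet{GM}, which builds on \citet{EMM}. We do not have such a reduction at the finer scale considered here. Instead we derive a substitute for the G\"otze--Margulis estimate from a differential inequality on the hyperbolic plane. Its source is a fourth moment inequality, proved for Gaussian measures on lattices by \citet{RS}. We obtain it for the measures needed here by the duplication method of \citet{Ginibre}; see also \citet{FP}.

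\section{Sharp Uniform-in-$P$ Edgeworth Expansions}

\subsection{Weak Cram\'er Conditions on a Range of Frequencies}

Write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\phi_{i,P}$ for the characteristic function of $X_{i,n}$ under $P$.

\begin{definition}
Let $b,c,R>0$ and $T\in[2R,\infty]$. The family $\mathscr P_n$ satisfies the \emph{mean weak Cram\'er condition with parameter $(b,c,R)$ up to frequency $T$} if
\[
\frac1n\sum_{i=1}^n|\phi_{i,P}(t)|\le1-c\|t\|^{-b}
\]
for all $P\in\mathscr P_n$ and all $t\in\R^d$ with $R<\|t\|\le T$. For i.i.d.\ summands we drop the word ``mean''.
\end{definition}

The case $T=\infty$ is the condition of AP in the uniform form of \citet{Song}. A finite $T$, which may depend on $n$, is needed for resampling. At the other extreme, the case $T=2R$ with small $R$ imposes no smoothness. Indeed, if the eigenvalues of $V_{n,P}$ are at least $\lambda$ and the average third moment is bounded, then $1-\cos x\ge x^2/2-|x|^3/6$ gives $1-n^{-1}\sum_i|\phi_{i,P}(t)|\ge\lambda\|t\|^2/4$ on a fixed ball around the origin.

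\subsection{The Expansion for General Test Functions}

Fix an integer $s\ge3$ and let $\rho_{n,s,P}\equiv n^{-1}\sum_i\E_P\|X_{i,n}\|^s$. Let $\bar\chi_k(w)$ be the average over $i$ of the $k$-th cumulant of $w'V_{n,P}^{-1/2}X_{i,n}$. It is a homogeneous polynomial of degree $k$ in $w$. Let $\tilde P_j(w)$ be the coefficient of $\tau^j$ in $\exp(\sum_{k=3}^s\tau^{k-2}\bar\chi_k(w)/k!)$. Denote by $Q_{n,P}$ the law of $\zeta_{n,P}$, and by $\tilde Q_{n,s,P}$ the signed measure with density
\[
\tilde p(x)\equiv\sum_{j=0}^{s-2}n^{-j/2}\tilde P_j(-D)\phi(x).
\]
Here $D$ is the gradient and $\phi$ is the density of $\Phi\equiv N(0,I_d)$.

For a real Borel function $f$ and an integer $m\ge1$, define
\begin{gather*}
M_s(f)\equiv\sup_x\frac{|f(x)|}{1+\|x\|^s},\qquad
\omega_{f,m}(x;\eps)\equiv\inf_{\deg\pi<m}\ \sup_{y\in B(x;\eps)}|f(y)-\pi(y)|,\\
\bar\omega_{f,m}(\eps;\Phi)\equiv\int\omega_{f,m}(x;\eps)\Phi(dx),
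\end{gather*}
where $\pi$ runs over polynomials and $B(x;\eps)$ is the open ball. The inner supremum is lower semicontinuous in $x$ and rational coefficients suffice, so $\omega_{f,m}$ is Borel. The modulus in (\ref{song}) is $\bar\omega_f=2\bar\omega_{f,1}$. Finally, set
\[
\eps_n\equiv n^{-1/2}\max\{n^{-1/b},T^{-1}\}.
\]
Thus $\eps_n=n^{-1/2-1/b}$ as soon as $T\ge n^{1/b}$.

\begin{theorem}\label{thm:general}
Let $n\ge1$, $s\ge3$ and $m\ge1$ be integers, let $\bar\rho,b,c,R>0$, and let $T\in[2R,\infty]$. Assume the following.

(i) $\rho_{n,s,P}\le\bar\rho$ for all $P\in\mathscr P_n$.

(ii) The mean weak Cram\'er condition with parameter $(b,c,R)$ holds up to frequency $T$.

\noindent Then for each $P\in\mathscr P_n$ the matrix $V_{n,P}$ is positive definite, and for each Borel $f$ with $M_s(f)<\infty$,
\begin{equation}\label{main}
\left|\int f\,d(Q_{n,P}-\tilde Q_{n,s,P})\right|\le Cn^{-(s-2)/2}M_s(f)+C\bar\omega_{f,m}(\eps_n;\Phi),
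\end{equation}
where $C$ depends only on $s,d,m,\bar\rho,b,c,R$.
\end{theorem}

If $T=\infty$ and $b<2/\max\{s-3,1\}$, then $\eps_n\le n^{-(s-2)/2}$, so the case $m=1$ implies (\ref{song}). The $\eps$-neighborhood of the boundary of a convex set has $\Phi$-measure at most $C(d)\eps$ (BR, Corollary 3.2). This gives the following.

\begin{corollary}\label{cor:convex}
Under (i) and (ii), for all $P\in\mathscr P_n$ and all convex Borel sets $E$,
\begin{equation}\label{convex}
|Q_{n,P}(E)-\tilde Q_{n,s,P}(E)|\le C\big(n^{-(s-2)/2}+\eps_n\big),
\end{equation}
where $C$ depends only on $s,d,\bar\rho,b,c,R$.
\end{corollary}

\subsection{The Expansion on Quadrics}

For $K\ge1$, let $\mathscr A_K$ be the class of sets $\{x:x'Ax/2+a'x\le r\}$, where $r\in\R$, the matrix $A$ is symmetric and invertible, and $\|A\|,\|A^{-1}\|,\|a\|\le K$. The matrix $A$ may be indefinite.

\begin{theorem}\label{thm:quadric}
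Suppose that $d\ge5$ and that (i) and (ii) of Theorem \ref{thm:general} hold. Then for all $P\in\mathscr P_n$,
\begin{equation}\label{quadric}
\sup_{E\in\mathscr A_K}|Q_{n,P}(E)-\tilde Q_{n,s,P}(E)|\le C\big(n^{-(s-2)/2}+\eps_n^2\big),
\end{equation}
where $C$ depends only on $s,d,K,\bar\rho,b,c,R$.
\end{theorem}

With $s=4$ and $T=2R$, the theorem recovers the order $n^{-1}$ of \citet{GZ} in $\R^d$, without identical distributions but also without their explicit constants.

\subsection{Sharpness}

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $b>0$ there is a bounded, symmetric, purely atomic law on $\R^d$ that satisfies the weak Cram\'er condition with $T=\infty$ and some parameter $(b,c,R)$, and that has the following properties. Let the summands be i.i.d.\ with this law, let $s\ge3$ and $m\ge1$, and write $\Delta_n(E)\equiv|Q_{n,P}(E)-\tilde Q_{n,s,P}(E)|$.

(a) There are sets $\Lambda_n$ with $\Delta_n(\Lambda_n)\ge1/2$ such that $\bar\omega_{1_{\Lambda_n},m}(\delta_n;\Phi)\to0$ whenever $\delta_n=o(\eps_n)$.

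(b) $\liminf_n\eps_n^{-1}\sup_E\Delta_n(E)>0$, where $E$ runs over half-spaces.

(c) $\liminf_n\eps_n^{-2}\sup_E\Delta_n(E)>0$, where $E$ runs over centered balls. If $d\le4$, this limit is infinite.
\end{theorem}

By (a), the radius in (\ref{main}) cannot be replaced by one of smaller order, whatever $s,m,d,b$ are. Parts (b) and (c) identify the exponents $b$ for which (i) and (ii), with $T=\infty$, guarantee the classical remainder $O(n^{-(s-2)/2})$. On convex sets they do so if and only if $b(s-3)\le2$. On $\mathscr A_K$ with $d\ge5$ they do so if and only if $b(s-4)\le4$. We do not determine the exact rate on quadrics for $d=2,3,4$.

\section{Expansions of Resampling Distributions}

\subsection{The Weak Cram\'er Condition for the Empirical Measure}

In this section the $X_{i,n}$ are i.i.d.\ under each $P\in\mathscr P_n$, and $\mathscr P_n$ satisfies the weak Cram\'er condition with parameter $(b,c,R)$ and $T=\infty$. Let $\overline X_n$ and $\hat V_n$ be the mean and covariance matrix of the empirical measure, and define the event
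\[
\mathscr E_n\equiv\Big\{\frac1n\sum_{i=1}^n\|X_{i,n}-\overline X_n\|^s\le\bar\rho\Big\}.
\]
The empirical measure inherits the condition on a long range of frequencies.\footnote{Proposition 3.2 of \citet{Song} asserts the condition at all frequencies, under a hypothesis that Bernoulli data satisfy. The empirical characteristic function of such data has modulus one on $2\pi\Z$, so we do not use that proposition.}

\begin{proposition}\label{prop:emp}
For each $\gamma>0$ there are $a_0\in(0,1]$ and $n_0$, depending only on $\gamma,s,d,\bar\rho,b,c,R$, with the following property. For $n\ge n_0$ and $P\in\mathscr P_n$, there is an event of probability at most $n^{-\gamma}$ outside which, on $\mathscr E_n$, the empirical measure satisfies the weak Cram\'er condition with parameter $(b,c/32,R)$ up to frequency $T_n\equiv a_0(n/\log n)^{1/b}$.
\end{proposition}

\subsection{The Bootstrap Expansion}

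Let $\overline X_n^*$ be the mean of $n$ independent draws from the empirical measure. Let $Q_n^*$ be the conditional law of $\sqrt n\hat V_n^{-1/2}(\overline X_n^*-\overline X_n)$ given the data, and let $\tilde Q^*_{n,s}$ be its Edgeworth expansion.

\begin{theorem}\label{thm:boot}
In the setting of Proposition \ref{prop:emp}, the following holds with probability at least $P(\mathscr E_n)-n^{-\gamma}$. The matrix $\hat V_n$ is positive definite, and $Q_n^*-\tilde Q_{n,s}^*$ obeys (\ref{main}), (\ref{convex}) and, if $d\ge5$, (\ref{quadric}), with $\eps_n$ replaced by
\[
a_0^{-1}n^{-1/2-1/b}(\log n)^{1/b}.
\]
The bounds hold simultaneously for all the functions and sets involved. The constants are nonrandom and depend only on the quantities listed in those results.
\end{theorem}

We do not claim that the logarithm in this theorem is necessary.

\section{Proofs}

We fix $P$ and write $V,\zeta,Q,\tilde Q$ without subscripts. The letters $C,c_1,c_2$ denote positive constants that depend only on the parameters listed in the statement being proved, as does the threshold in the phrase ``for large $n$''. Put
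\[
N\equiv1/\eps_n,\qquad L\equiv n^{-(s-2)/2},\qquad\text{so that}\qquad\min\{1,2R\}\sqrt n\le N\le n^{1/2+1/b}.
\]
We write $\mu(f)\equiv\int f\,d\mu$ and $\hat\mu(z)\equiv\int e^{\ii z'x}\mu(dx)$. Complex arguments are written $z=u-\ii\theta$ with $u,\theta\in\R^d$, and $z'z$ involves no conjugation. If $p$ is continuous and $e^{\theta'x}p(x)$ is integrable, Fourier inversion gives
\begin{equation}\label{inv}
|p(x)|\le e^{-\theta'x}\int|\hat p(u-\ii\theta)|\,du.
\end{equation}

Call $\Psi$ an \emph{exponent} if $\Psi(u)=\int(1-\cos u'x)\Pi(dx)$ for a finite symmetric measure $\Pi$. Then $e^{-\Psi}$ is the characteristic function of a symmetric compound Poisson law. The function $\sqrt\Psi$ is subadditive, because $2\Psi(u)=\int|1-e^{\ii u'x}|^2\Pi(dx)$. Moreover,
\begin{equation}\label{par}
\Psi(u+v)+\Psi(u-v)=2\int(1-\cos u'x\cos v'x)\Pi(dx)\le2\Psi(u)+2\Psi(v).
\end{equation}
Once $V$ is known to be invertible, we set
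\[
\xi_i\equiv n^{-1/2}V^{-1/2}X_{i,n},\qquad\psi_i(u)\equiv1-|\E e^{\ii u'\xi_i}|^2,\qquad\psi\equiv\sum_{i=1}^n\psi_i.
\]
The functions $\psi_i$ and $\psi$ are exponents, and $\psi(u)\le\|u\|^2$.

\subsection{General Test Functions}

\begin{lemma}\label{lem:psi}
Under (i) and (ii), $\|V\|+\|V^{-1}\|\le C$. For any $a,j>0$, with $C$ depending also on $a$ and $j$,
\begin{align}
e^{-a\psi(u)}&\le C(\|u\|/N)^j\quad\text{for }\|u\|\ge n^{1/7},\label{decay}\\
\int_{B(v;N)}e^{-a\psi(u)}du&\le C\quad\text{for all }v\in\R^d.\label{mass}
\end{align}
\end{lemma}

\pf{} Clearly $\|V\|\le\bar\rho^{2/s}$. The exponent $\Psi(t)\equiv n^{-1}\sum_i(1-|\phi_{i,P}(t)|^2)$ satisfies $\Psi(t)\le t'Vt$ everywhere, and $\Psi(t)\ge c\|t\|^{-b}$ for $R<\|t\|\le T$. Taking $\|t\|=2R$ bounds $\|V^{-1}\|$.

For $0<\|t\|\le R$, choose an integer $k$ with $R<k\|t\|\le2R$. Subadditivity gives $\Psi(t)\ge k^{-2}\Psi(kt)\ge c(2R)^{-b-2}\|t\|^2$. Since $\psi(u)=n\Psi(n^{-1/2}V^{-1/2}u)$, we obtain
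\begin{equation}\label{lowerpsi}
1+\psi(u)\ge c_2\min\{\|u\|^2,(N/\|u\|)^b\}
\end{equation}
for $\|u\|\le c_1N$. After decreasing $c_2$, this holds trivially for $\|u\|>c_1N$ as well. Now (\ref{decay}) follows, because $N$ grows at most polynomially in $n$.

Let $k\ge1$. If $\psi(u)\le k$ and $\psi(u^*)\le k$, then $\psi(u-u^*)\le4k$. By (\ref{lowerpsi}), either $\|u-u^*\|\le C\sqrt k$ or $\|u-u^*\|\ge Nk^{-1/b}/C$. Cover $B(v;N)$ by $O(k^{d/b})$ balls of diameter less than the latter number. In each of them the set $\{\psi\le k\}$ has volume $O(k^{d/2})$. The integral in (\ref{mass}) is therefore at most $C\sum_{k\ge1}e^{-a(k-1)}k^{d/b+d/2}$. \epf

Let $Y_i\equiv\xi_i1\{\|\xi_i\|\le1\}$, let $Q^\circ$ be the law of $\sum_iY_i$, and let $r_n\equiv(\log n)^{2/3}$.

\begin{lemma}\label{lem:trunc}
Under (i) and (ii), for large $n$,
\begin{align}
\int(1+\|x\|^s)|Q-Q^\circ|(dx)&\le CL,\label{trunc}\\
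|\hat Q^\circ(z)|&\le Ce^{\|\theta\|^2/2-\psi(u)/64}&&\text{if }\|\theta\|\le r_n,\label{tilt}\\
|\hat Q^\circ(z)-\hat{\tilde Q}(z)|&\le CLe^{-\|u\|^2/4}&&\text{if }\|\theta\|\le1,\ \|u\|\le n^{1/7}.\label{central}
\end{align}
\end{lemma}

\pf{} Put $\beta_i\equiv\E\|\xi_i\|^s$ and $\gamma_i\equiv\E\|\xi_i\|^3$. Then $\sum\beta_i\le CL$, $\sum\gamma_i\le Cn^{-1/2}$ and $\|\E Y_i\|\le\min\{\beta_i,\gamma_i\}$. By Rosenthal's inequality, every subsum of the $\xi_i$ or of the $Y_i$ has $s$-th absolute moment at most $C$. Using independence, we bound the left side of (\ref{trunc}) by
\[
\sum_i\E\Big[\Big(2+\|\zeta\|^s+\Big\|\sum_jY_j\Big\|^s\Big)1\{\|\xi_i\|>1\}\Big]\le C\sum_i\beta_i.
\]

For (\ref{tilt}), let $\varphi_i\equiv\E e^{\ii z'Y_i}$ and $m_i\equiv\E e^{\theta'Y_i}$. Taylor's formula gives
\[
m_i\le1+\tfrac12\E(\theta'\xi_i)^2+(r_n+r_n^3e^{r_n})\gamma_i.
\]
We have $\sum_i\E(\theta'\xi_i)^2=\|\theta\|^2$, $\E(\theta'\xi_i)^2\le r_n^2\gamma_i^{2/3}$, and $r_n^3e^{r_n}=o(\sqrt n)$. Hence $m_i\le2$ and $\prod m_i\le Ce^{\|\theta\|^2/2}$ for large $n$. Let a star denote an independent copy. Restricting to the event $\|\xi_i\|,\|\xi_i^*\|\le1/r_n$, we get
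\[
m_i^2-|\varphi_i|^2=\E\big[e^{\theta'(Y_i+Y_i^*)}(1-\cos u'(Y_i-Y_i^*))\big]\ge e^{-2}(\psi_i(u)-4r_n^3\gamma_i).
\]
Also $|\varphi_i|\le m_i\exp(-(m_i^2-|\varphi_i|^2)/8)$. Multiplying over $i$ proves (\ref{tilt}).

In the range of (\ref{central}), $w_i\equiv(1+\|z\|)\beta_i^{1/s}\le Cn^{1/7-1/6}$ is small. Expand $e^{\ii z'Y_i}$, using $|\theta'Y_i|\le1$. Replacing $Y_i$ by $\xi_i$ in the term of degree $k<s$ costs at most $\|z\|^k\beta_i$. Thus
\[
\varphi_i=1+\sum_{k=2}^{s-1}\frac{\E(\ii z'\xi_i)^k}{k!}+O(w_i^s),
\]
and the $k$-th term is $O(w_i^k)$. Taking the logarithm replaces moments by cumulants, with an error $O(w_i^s)$. With $v\equiv n^{-1/2}(1+\|z\|)^3\le1$, summation over $i$ gives
\[
\hat Q^\circ(z)=\exp\Big(-\frac{z'z}2+\sum_{k=3}^{s-1}n^{-(k-2)/2}\frac{\bar\chi_k(\ii z)}{k!}+O(v^{s-2})\Big).
\]
Here the $k$-th term is $O(v^{k-2})$. Expanding the exponential yields
\[
\hat Q^\circ(z)=e^{-z'z/2}\Big(\sum_{j=0}^{s-3}n^{-j/2}\tilde P_j(\ii z)+O(v^{s-2})\Big).
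\]
The term $n^{-(s-2)/2}\tilde P_{s-2}(\ii z)$ is also $O(v^{s-2})$, and (\ref{central}) follows. \epf

\pf{ of Theorem \ref{thm:general}} Since $|Q(f)|+|\tilde Q(f)|\le CM_s(f)$, we may assume that $n$ is large. In particular, with $\eps\equiv\eps_n$, we have $1\le r_n\le\min\{n^{1/7},1/\eps\}$. Write $\omega(x)\equiv\omega_{f,m}(x;\eps)$ and
\[
w(x)\equiv\inf_{\|\theta\|\le r_n}e^{\|\theta\|^2/2-\theta'x}.
\]
Then $w(x)=e^{-\|x\|^2/2}$ for $\|x\|\le r_n$, and $w(x)\le e^{-r_n\|x\|/2}$ otherwise. As $\omega(x)\le CM_s(f)(1+\|x\|^s)$ and $e^{-r_n^2/4}\le CL$,
\begin{equation}\label{target}
\int\omega w\,dx\le C\bar\omega_{f,m}(\eps;\Phi)+CLM_s(f).
\end{equation}

For a fixed $G\in C_c^\infty(\R^d)$, put $G_\eps\equiv\eps^{-d}G(\cdot/\eps)$. If $\|\theta\|\le r_n$, then $|\hat G(\eps z)|\le C(1+\|u\|/N)^{-d-1}$. By (\ref{mass}), therefore,
\begin{equation}\label{kernel}
\int e^{-\psi(u)/128}|\hat G(\eps z)|\,du\le C.
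\end{equation}
Choose $G\ge1_{B(0;1/2)}$ and apply (\ref{inv}), (\ref{tilt}) and (\ref{kernel}) to $Q^\circ*G_\eps$. This gives
\begin{equation}\label{smallball}
Q^\circ(B(x;\eps/2))\le C\eps^dw(x).
\end{equation}

\emph{Step 1: smoothing $f$.} From now on let $G$ be real, even and supported in $B(0;1/4)$, with integral one and with vanishing moments of orders $1,\dots,m+2s$. Set $f_1\equiv f*G_\eps$ and $f_2\equiv f_1*G_\eps$, and let $\Delta$ be the Laplacian. Convolution with $G_\eps$ fixes polynomials of degree less than $m$, and $\Delta^m$ annihilates them. Hence
\begin{equation}\label{fsmooth}
|f-f_2|(x)\le C\omega_{f,m}(x;\eps/2),\qquad|\Delta^mf_1|(x)\le C\eps^{-2m}\omega(x).
\end{equation}
For $y\in B(x;\eps/2)$ we have $\omega_{f,m}(x;\eps/2)\le\omega(y)$. Averaging over $y$ and using (\ref{smallball}), we find
\begin{equation}\label{step1}
Q^\circ(|f-f_2|)\le C\eps^{-d}\int\omega(y)Q^\circ(B(y;\eps/2))\,dy\le C\int\omega w\,dy.
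\end{equation}
It remains to study $Q^\circ(f_2)=\int f_1p\,dx$, where $p\equiv Q^\circ*G_\eps\in C_c^\infty(\R^d)$.

\emph{Step 2: high frequencies.} Define
\[
\Gamma(z)\equiv\int_0^{1/\sqrt n}e^{-\tau z'z}d\tau,\qquad\Xi(z)\equiv z'z\,\Gamma(z)=1-e^{-z'z/\sqrt n}.
\]
For $\|\theta\|\le r_n$ we have $|\Gamma|\le C\min\{1,\|u\|^{-2}\}$ and $|1-\Xi|\le Ce^{-\|u\|^2/\sqrt n}$. If also $\|u\|\le n^{1/7}$, then $|\Xi|\le Cn^{-1/5}$. Fix an integer $l>m$, depending only on $s,m,b$, such that $n^{-(l-m)/5}\le\min\{L,\eps^{2m}\}$. Decompose
\[
p=p_0+(-\Delta)^mp_1,\qquad\hat p_0\equiv\hat p\,(1-\Xi^l),\qquad\hat p_1\equiv\hat p\,\Gamma^m\Xi^{l-m}.
\]
Each of $p_0,p_1$ is the convolution of $p$ with a finite signed mixture of centered normal laws of bounded variance. So these functions and their derivatives decay faster than any exponential.

For all $u$ and all $\|\theta\|\le r_n$,
\[
e^{-\psi(u)/128}|\Gamma^m\Xi^{l-m}|\le C\eps^{2m}.
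\]
This follows from the choice of $l$ if $\|u\|\le n^{1/7}$, and from (\ref{decay}) with $j=2m$ otherwise. Hence (\ref{inv}), (\ref{tilt}) and (\ref{kernel}) give $|p_1|\le C\eps^{2m}w$. Integration by parts and (\ref{fsmooth}) yield
\begin{equation}\label{step2}
\Big|\int f_1(-\Delta)^mp_1\,dx\Big|\le C\int\omega w\,dx.
\end{equation}

\emph{Step 3: low frequencies.} Let $\|\theta\|\le1$, so that $|\hat{\tilde Q}(z)|\le Ce^{-\|u\|^2/4}$. If $\|u\|\le n^{1/7}$, both $\hat G(\eps z)$ and $1-\Xi^l$ equal $1+O(L)$. By (\ref{central}), $|\hat p_0-\hat{\tilde Q}|\le CLe^{-\|u\|^2/4}$ there. On the remaining range, (\ref{tilt}) and (\ref{decay}) with $j=d+2s$ give
\[
\int_{\|u\|>n^{1/7}}|\hat p_0(z)|\,du\le C\int(\|u\|/N)^je^{-\|u\|^2/\sqrt n}du\le Cn^{(d-j)/4}\le CL.
\]
By (\ref{inv}), $|p_0-\tilde p|(x)\le CLe^{-\|x\|}$. Taylor's formula and the vanishing moments of $G$ give $|\tilde p*G_\eps-\tilde p|(x)\le C\eps^se^{-\|x\|}\le CLe^{-\|x\|}$. Since $\int f_1\tilde p\,dx=\int f\,(\tilde p*G_\eps)\,dx$, we conclude that
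\[
\Big|\int f_1p_0\,dx-\tilde Q(f)\Big|\le CLM_s(f).
\]
Combining this with (\ref{trunc}), (\ref{step1}), (\ref{step2}) and (\ref{target}) proves the theorem. \epf

\subsection{Quadrics}

The core of Theorem \ref{thm:quadric} is a bound for the characteristic function of a bilinear form. Let $N\ge1$ and $B_0\ge1$, and let $\Psi_1,\Psi_2$ be any exponents such that
\begin{equation}\label{hyp}
\Psi_k(u)\le B_0\|u\|^2,\qquad\int e^{-\Psi_k(u)/4-\|u\|^2/(2N^2)}du\le B_0,\qquad k=1,2.
\end{equation}
Let $U_1,U_2$ be independent with characteristic functions $e^{-\Psi_1},e^{-\Psi_2}$, and put
\[
g(t)\equiv\E e^{\ii tU_1'U_2}=\E e^{-\Psi_1(tU_2)}=\E e^{-\Psi_2(tU_1)},\qquad g_*(t)\equiv\E e^{-\Psi_2(tU_1)/2}.
\]

\begin{proposition}\label{prop:key}
Under (\ref{hyp}), with $C$ depending only on $d$ and $B_0$,
\begin{equation}\label{point}
g(t)\le g_*(t)\le C\big(|t|^{-1}+|t|N^{-2}\big)^d,\qquad t\ne0.
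\end{equation}
If $d\ge5$, then also
\begin{equation}\label{integral}
\int_N^{N^2}\sqrt{g(t)}\,\frac{dt}t\le CN^{-2}.
\end{equation}
\end{proposition}

We need three lemmas. Let $\mu$ be the law of $U_1$, let $\nu(dy)\equiv e^{-\Psi_2(y)/4}dy$, and let $\lambda\equiv\mu\otimes\nu$. Given a positive definite quadratic form $\mathcal E$ on $\R^{2d}$, write $\langle\cdot\rangle$, $\Var$ and $\Cov$ for moments under the probability measure proportional to $e^{-\mathcal E}\lambda$. This measure is symmetric.

\begin{lemma}\label{lem:corr}
(a) If $\varphi_1,\varphi_2$ are characteristic functions of symmetric laws on $\R^d$, then $\mu(\varphi_1\varphi_2)\ge\mu(\varphi_1)\mu(\varphi_2)$.

(b) If $\mathcal E=\frac12\sum_{j=1}^{2d}l_j^2$ for linear forms $l_j$, then $\langle l_j^2\rangle\le1$.

(c) For any linear forms $l_1,l_2$, we have $\Cov(l_1^2,l_2^2)\ge2\langle l_1l_2\rangle^2$.
\end{lemma}

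\pf{} (a) Let $W_1,W_2$ be independent with characteristic functions $\varphi_1,\varphi_2$. By symmetry, convexity and (\ref{par}),
\[
\mu(\varphi_1\varphi_2)=\tfrac12\E\big[e^{-\Psi_1(W_1+W_2)}+e^{-\Psi_1(W_1-W_2)}\big]\ge\E e^{-\Psi_1(W_1)-\Psi_1(W_2)}=\mu(\varphi_1)\mu(\varphi_2).
\]

(b) The Fourier transform of the tempered measure $\lambda$ is a nonnegative measure, and that of $e^{-\mathcal E}$ is a positive Gaussian. Hence $v_0\mapsto\int e^{-\mathcal E(v-v_0)}\lambda(dv)$ is positive definite, and so is largest at $v_0=0$. This gives $\langle e^{\tau l_j}\rangle\le e^{\tau^2/2}$ for real $\tau$. Let $\tau\to0$.

(c) We first show that every real Schwartz function $F$ on $\R^{2d}$ satisfies
\begin{equation}\label{ginibre}
\iint F(v+v^*)F(v-v^*)\lambda(dv)\lambda(dv^*)\ge0.
\end{equation}
For an exponent $\Psi$, (\ref{par}) shows that the kernel
\[
k_\Psi(u,w)\equiv e^{-\Psi(u+w)-\Psi(u-w)}=e^{-2\Pi(\R^d)}\exp\Big(2\int\cos u'x\cos w'x\,\Pi(dx)\Big)
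\]
is positive semidefinite, by the Schur product theorem. Write $F(x,y)=\int e^{\ii u'x}F_1(u,y)\,du$, and put $v=(x,p+r)$ and $v^*=(x^*,p-r)$. After integrating out $x$ and $x^*$, the left side of (\ref{ginibre}) becomes
\[
2^d\int F_1(u,2p)\overline{F_1(w,2r)}\,k_{\Psi_1}(u,w)\,k_{\Psi_2/4}(p,r)\,du\,dp\,dw\,dr.
\]
The product kernel is bounded, continuous and positive semidefinite in the pairs $(u,p)$ and $(w,r)$. This proves (\ref{ginibre}).

Now take $F=(l_1l_2-\gamma)e^{-\mathcal E/2}$ with $\gamma\equiv2\langle l_1l_2\rangle$. Since $\mathcal E(v+v^*)+\mathcal E(v-v^*)=2\mathcal E(v)+2\mathcal E(v^*)$, the Gaussian factors make $v$ and $v^*$ independent draws from the normalized measure $e^{-\mathcal E}\lambda$. Each of $(l_1l_2)(v\pm v^*)$ then has mean $\gamma$. Their product is $(l_1^2(v)-l_1^2(v^*))(l_2^2(v)-l_2^2(v^*))$, which has mean $2\Cov(l_1^2,l_2^2)$. So (\ref{ginibre}) says that $2\Cov(l_1^2,l_2^2)\ge\gamma^2$. \epf

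The next lemma dominates $g_*^{2/d}$ by a function on the upper half-plane that is nearly superharmonic.

\begin{lemma}\label{lem:H}
Under (\ref{hyp}) there is a smooth positive function $H$ on $\R\times(0,\infty)$ such that
\begin{gather}
\eta|\partial_t\log H|\le1,\qquad\eta|\partial_\eta\log H|\le1,\qquad\eta^2(\partial_t^2+\partial_\eta^2)H\le H/16,\label{Hpde}\\
H(t,\eta)\le C\big(\varrho^{-1}+\varrho N^{-2}\big)^2,\quad\text{where }\varrho\equiv\sqrt{(t^2+\eta^2)/\eta},\label{Hupper}\\
g_*(t)^{2/d}\le CH(t,1).\label{Hlower}
\end{gather}
\end{lemma}

\pf{} For $(x,y)\in\R^{2d}$ and $\sigma\in\R$, define
\begin{gather*}
\alpha\equiv e^{\sigma/2}\eta^{1/2}x,\qquad\beta\equiv e^{\sigma/2}\eta^{-1/2}(y-tx),\qquad\alpha_\pm\equiv(\alpha\pm\beta)/\sqrt2,\\
\mathcal E\equiv\tfrac12(\|\alpha\|^2+\|\beta\|^2),\qquad\mathcal W\equiv\alpha'\beta,\qquad\mathcal D\equiv\tfrac12(\|\alpha\|^2-\|\beta\|^2)=\alpha_+'\alpha_-,
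\end{gather*}
and let $h(t,\eta,\sigma)\equiv\log\int e^{-\mathcal E}d\lambda$. Direct differentiation gives
\[
\partial_\sigma\mathcal E=\mathcal E,\qquad\eta\partial_t\mathcal E=-\mathcal W,\qquad\eta\partial_\eta\mathcal E=\mathcal D,\qquad\eta^2(\partial_t^2+\partial_\eta^2)\mathcal E=2\mathcal E.
\]
The Gaussian factor allows differentiation under the integral sign, so
\begin{gather*}
h_\sigma=-\langle\mathcal E\rangle,\qquad\eta h_t=\langle\mathcal W\rangle,\qquad\eta h_\eta=-\langle\mathcal D\rangle,\\
h_{\sigma\sigma}=\Var\mathcal E-\langle\mathcal E\rangle,\qquad\eta^2(h_{tt}+h_{\eta\eta})=\Var\mathcal W+\Var\mathcal D-2\langle\mathcal E\rangle.
\end{gather*}
Note that $\mathcal E+\mathcal D=\|\alpha\|^2$, $\mathcal E-\mathcal D=\|\beta\|^2$ and $\mathcal E\pm\mathcal W=\|\alpha_\pm\|^2$. By Lemma \ref{lem:corr}(b), each of these four quantities has mean in $[0,d]$. Hence
\begin{equation}\label{hgrad}
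-d\le h_\sigma\le0,\qquad\eta|h_t|\le d/2,\qquad\eta|h_\eta|\le d/2.
\end{equation}
By Lemma \ref{lem:corr}(c) and the Cauchy--Schwarz inequality,
\[
\Var\mathcal E-\Var\mathcal D=\Cov(\|\alpha\|^2,\|\beta\|^2)\ge2\sum_{j=1}^d\langle\alpha_j\beta_j\rangle^2\ge\frac2d\langle\mathcal W\rangle^2.
\]
The same argument for $\alpha_+,\alpha_-$ gives $\Var\mathcal E-\Var\mathcal W\ge(2/d)\langle\mathcal D\rangle^2$. Adding the two inequalities, we obtain
\begin{equation}\label{wave}
\eta^2\Big(h_{tt}+h_{\eta\eta}+\frac2d(h_t^2+h_\eta^2)\Big)\le2h_{\sigma\sigma}.
\end{equation}
Let $\bar h\equiv\frac1{64}\int_0^{64}h\,d\sigma$ and $H\equiv e^{2\bar h/d}$. Average (\ref{wave}) over $\sigma\in[0,64]$. By Jensen's inequality and (\ref{hgrad}), the left side of (\ref{wave}) with $\bar h$ in place of $h$ is at most $d/32$. Together with (\ref{hgrad}), this proves (\ref{Hpde}). Also by (\ref{hgrad}),
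\[
e^{-64}\Theta^{2/d}\le H\le\Theta^{2/d},\qquad\text{where }\Theta(t,\eta)\equiv e^{h(t,\eta,0)}.
\]

We turn to (\ref{Hupper}). The function $v\mapsto\int e^{-\Psi_k(u)/4-\|u-v\|^2/(2N^2)}du$ is positive definite, hence at most $B_0$. So $e^{-\Psi_k/4}$ has integral at most $2B_0$ over every ball of radius $N$. A covering argument gives, for all $r>0$,
\begin{equation}\label{cover}
\int e^{-\Psi_k(u)/4-\|u\|^2/(2r^2)}du\le C(1+r/N)^d.
\end{equation}
By Parseval's identity and (\ref{cover}) with $k=1$, for all $v$,
\[
\int e^{-\varrho^2\|x-v\|^2/2}\mu(dx)\le C\varrho^{-d}\int e^{-\Psi_1(u)-\|u\|^2/(2\varrho^2)}du\le C\varrho^{-d}(1+\varrho/N)^d.
\]
At $\sigma=0$, completing the square gives
\[
\mathcal E=\frac{\varrho^2}2\Big\|x-\frac{ty}{t^2+\eta^2}\Big\|^2+\frac{\|y\|^2}{2\varrho^2}.
\]
Integrating first in $x$ and then in $y$, we get $\Theta\le C\varrho^{-d}(1+\varrho/N)^{2d}$. This implies (\ref{Hupper}).

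Finally, $\Psi_2(y)\le2\Psi_2(tx)+2B_0\|y-tx\|^2$. Integrating in $y$ and applying Lemma \ref{lem:corr}(a),
\[
\Theta(t,1)\ge c_1\E\big[e^{-\|U_1\|^2/2}e^{-\Psi_2(tU_1)/2}\big]\ge c_1g_*(t)\,\E e^{-\|U_1\|^2/2}.
\]
The last expectation equals $\Phi(e^{-\Psi_1})\ge e^{-B_0d}$, and (\ref{Hlower}) follows. \epf

\begin{lemma}\label{lem:mean}
Let a smooth positive $H$ satisfy (\ref{Hpde}). If $0<\eta\le\ell$ and $J$ is a bounded interval of length at least $\ell$, then, with an absolute constant $C$,
\[
\int_JH(t,\eta)\,dt\le C(\ell/\eta)^{1/16}\int_JH(t,\ell)\,dt.
\]
\end{lemma}

\pf{} The interval $J$ can be covered by subintervals of length $\ell$ so that almost every point lies in at most two of them. Moreover, (\ref{Hpde}) is invariant under dilations and under translations in $t$. We may thus take $\ell=1$ and $J=[0,1]$.

Put $G(\eta)\equiv\int_{-\pi/2}^{\pi/2}H(t,\eta)\cos t\,dt$ and $\delta\equiv1/16$. Two integrations by parts give
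\[
\int_{-\pi/2}^{\pi/2}H_{tt}\cos t\,dt=H(\pi/2,\eta)+H(-\pi/2,\eta)-G\ge-G.
\]
Therefore $\eta^2G_{\eta\eta}\le(\delta+\eta^2)G$. The function $y\equiv-\eta G_\eta/G$ satisfies $|y|\le1$ and
\[
\eta y_\eta=y+y^2-\eta^2G_{\eta\eta}/G\ge y-\delta-\eta^2.
\]
So the derivative of $(y-\delta)/\eta$ is at least $-1$. Integrating over $[\eta,1]$ gives $y(\eta)\le\delta+2\eta$. A second integration gives $G(\eta)\le e^2\eta^{-\delta}G(1)$. It remains to note that $\cos t\ge\cos1$ on $J$, and that $G(1)\le C\int_JH(t,1)dt$ by the first bound in (\ref{Hpde}). \epf

\pf{ of Proposition \ref{prop:key}} Inequality (\ref{point}) is trivial for $|t|\le1$. For $|t|>1$ it follows from (\ref{Hupper}) and (\ref{Hlower}).

For (\ref{integral}), fix $S\in[N,N^2]$ and $\kappa\in(0,1]$, and let $E_\kappa\equiv\{t\in[S,2S]:g(t)^{2/d}\ge\kappa\}$. We claim that its Lebesgue measure satisfies
\begin{equation}\label{level}
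|E_\kappa|\le CSN^{-2}\kappa^{-9/8}.
\end{equation}
By Lemma \ref{lem:corr}(a) and (\ref{par}),
\[
g(t)g(t^*)\le\E e^{-\Psi_2(tU_1)-\Psi_2(t^*U_1)}\le g_*(t-t^*).
\]
Hence, by (\ref{point}), there is a constant $C_1\ge1$ such that any $t,t^*\in E_\kappa$ satisfy
\begin{equation}\label{gap}
|t-t^*|\le C_1/\kappa\qquad\text{or}\qquad|t-t^*|>\kappa N^2/C_1.
\end{equation}
Introduce three scales:
\[
\ell_2\equiv S^2/N^2,\qquad\ell_1\equiv\min\{\ell_2,\max\{1,\kappa N^2/C_1\}\},\qquad\ell_0\equiv\min\{\ell_1,C_1/\kappa\}.
\]
Then $1\le\ell_0\le\ell_1\le\ell_2\le S$. Both $\ell_0$ and $\ell_2/\ell_1$ are at most $C_1/\kappa$, the latter because $\ell_2\le N^2$.

Let $J\subset[S,2S]$ be a closed interval of length $\ell_1$. Then $E_\kappa\cap J$ lies in an interval $J_0\subset J$ of length $\ell_0$. This follows from (\ref{gap}) if $\ell_1\le\kappa N^2/C_1$, and otherwise $\ell_1=\ell_0=1$. By (\ref{Hpde}), $\eta H(t,\eta)$ is nondecreasing in $\eta$, and $H(\cdot,\ell_1)$ varies on $J$ by a factor of at most $e$. Using (\ref{Hlower}) and Lemma \ref{lem:mean} as well, we get
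\begin{align*}
\kappa|E_\kappa\cap J|&\le C\int_{J_0}H(t,1)\,dt\le C\ell_0^{1/16}\int_{J_0}H(t,\ell_0)\,dt\\
&\le C\ell_0^{1/16}\frac{\ell_1}{\ell_0}\int_{J_0}H(t,\ell_1)\,dt\le C\ell_0^{1/16}\int_JH(t,\ell_1)\,dt.
\end{align*}
Sum over a cover of $[S,2S]$ by such intervals with overlap at most two, and apply Lemma \ref{lem:mean} once more:
\[
\kappa|E_\kappa|\le C(\ell_0\ell_2/\ell_1)^{1/16}\int_S^{2S}H(t,\ell_2)\,dt.
\]
In the last integral $N^2\le\varrho^2\le5N^2$, so $H(t,\ell_2)\le CN^{-2}$ by (\ref{Hupper}). This proves (\ref{level}).

By (\ref{point}), $E_\kappa$ is empty unless $\kappa\le C(S/N^2)^2$. Since $d\ge5$ and $g\le1$, we have $\sqrt g\le(g^{2/d})^{5/4}$. Thus
\[
\int_S^{2S}\sqrt{g(t)}\,\frac{dt}t\le\frac5{4S}\int_0^1\kappa^{1/4}|E_\kappa|\,d\kappa\le CN^{-2}(S/N^2)^{1/4}.
\]
Summing over $S=2^jN\le N^2$, $j\ge0$, proves (\ref{integral}). \epf

\pf{ of Theorem \ref{thm:quadric}} We may assume that $n$ is large, so that $N\ge1$. Fix $q(x)\equiv x'Ax/2+a'x$ as in the definition of $\mathscr A_K$. Let $F(r)\equiv Q\{q\le r\}$ and $F_0(r)\equiv\tilde Q\{q\le r\}$, with Fourier--Stieltjes transforms $\hat F$ and $\hat F_0$.

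\emph{Step 1: splitting the summands.} For $I\subset\{1,\dots,n\}$, put
\[
\Psi_1(u)\equiv\sum_{i\in I}\psi_i(u),\qquad\Psi_2(u)\equiv\frac12\sum_{i\notin I}\psi_i(Au).
\]
Both are exponents bounded by $K^2\|u\|^2$. We have $(1+e^{-x})/2\le e^{-x/4}$ on $[0,1]$. Hence the averages of $e^{-\Psi_1(u)/4}$ and $e^{-\Psi_2(u)/4}$ over all $I$ are at most $e^{-\psi(u)/16}$ and $e^{-\psi(Au)/32}$. By (\ref{mass}), the sum of the two integrals in (\ref{hyp}) has average at most $C$. Fix an $I$ for which (\ref{hyp}) holds with $B_0\le C$.

\emph{Step 2: symmetrization.} Let $\zeta_1\equiv\sum_{i\in I}\xi_i$ and $\zeta_2\equiv\zeta-\zeta_1$, and let $\zeta_1^*$ be an independent copy of $\zeta_1$. Then
\[
|\E e^{\ii u'\zeta_1}|^2\le e^{-\Psi_1(u)},\qquad|\E e^{\ii u'A\zeta_2}|\le e^{-\Psi_2(u)}.
\]
Write $q(\zeta)=q(\zeta_1)+q(\zeta_2)+\zeta_1'A\zeta_2$ and apply the Cauchy--Schwarz inequality to the expectation over $\zeta_2$. With $U_2$ independent of the other vectors,
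\begin{align*}
|\hat F(t)|^2&\le\E e^{\ii t(q(\zeta_1)-q(\zeta_1^*))+\ii t(\zeta_1-\zeta_1^*)'A\zeta_2}\le\E e^{-\Psi_2(t(\zeta_1-\zeta_1^*))}\\
&=\E e^{\ii t(\zeta_1-\zeta_1^*)'U_2}\le\E e^{-\Psi_1(tU_2)}=g(t).
\end{align*}
The Fourier transform of $x\mapsto e^{\ii tx'Ax/2}$ has constant modulus $(2\pi/|t|)^{d/2}|\det A|^{-1/2}$, and that of $e^{\ii ta'x}\tilde p(x)$ has $L^1$-norm at most $C$. Parseval's identity and (\ref{point}) therefore give
\begin{equation}\label{cf}
|\hat F_0(t)|\le C(1+|t|)^{-d/2}\quad(t\in\R),\qquad|\hat F(t)|\le C(1+|t|)^{-d/2}\quad(|t|\le2N).
\end{equation}

\emph{Step 3: low frequencies.} Let $k$ be an even real Schwartz function on $\R$ with $1_{[-1,1]}\le\hat k\le1_{[-2,2]}$, and let $\mathcal K(r)\equiv\int_{-\infty}^rk$. Put $t_0\equiv N^{4/5}$ and
\[
f_r(x)\equiv\mathcal K\big(t_0(r-q(x))\big),\qquad F_1(r)\equiv F_0(r)+(Q-\tilde Q)(f_r).
\]
Uniformly in $r$, we have $|f_r|\le C$, and the derivatives of $f_r$ of order ten are bounded by $Ct_0^{10}(1+\|x\|)^{10}$. Hence $\bar\omega_{f_r,10}(\eps_n;\Phi)\le C(t_0/N)^{10}=CN^{-2}$. Theorem \ref{thm:general} with $m=10$ gives
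\begin{equation}\label{low}
\sup_r|F_1(r)-F_0(r)|\le C(L+N^{-2}).
\end{equation}

\emph{Step 4: conclusion.} The function $F_1$ has bounded variation, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Its transform is $\hat F_1(t)=\hat F_0(t)+(\hat F(t)-\hat F_0(t))\hat k(t/t_0)$. By (\ref{cf}), $\int|\hat F_1|\le C$, so $F_1$ has a derivative bounded by $C$. The smoothing inequality of \citet{Esseen} now gives
\[
\sup_r|F-F_1|\le C\int_0^{N^2}|\hat F-\hat F_1|\frac{dt}t+\frac C{N^2}\le C\int_{t_0}^{N^2}\big(|\hat F|+|\hat F_0|\big)\frac{dt}t+\frac C{N^2}.
\]
The contribution of $\hat F$ on $[N,N^2]$ is at most $CN^{-2}$ by (\ref{integral}). By (\ref{cf}), the rest of the integral is at most $Ct_0^{-5/2}=CN^{-2}$. Together with (\ref{low}), this proves the theorem. \epf

\subsection{Lower Bounds and Resampling}

\pf{ of Theorem \ref{thm:lower}} Let $G$ be a nonnegative integer random variable with $P\{G\ge k\}=2^{-bk}$ for $k\ge0$. Given $G=k$, let $X$ be uniform on $2^{-k}\Z^d\cap[-1,1]^d$. Then $\Var(X)=\sigma^2I_d$ for some $\sigma>0$.

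Let $\|t\|>\pi\sqrt d$, so that $\tau\equiv\max_j|t_j|>\pi$. Choose $k$ with $2^{k-1}<\tau\le2^k$. Given $G=k$, the characteristic function of $X$ is a product of normalized Dirichlet kernels. Its modulus at $t$ is at most
\[
\big((2^{k+1}+1)\sin(2^{-k-1}\tau)\big)^{-1}\le\pi/(2\tau)\le1/2.
\]
Therefore $1-|\E e^{\ii t'X}|\ge P\{G=k\}/2\ge(1-2^{-b})(2\|t\|)^{-b}/2$, which is the weak Cram\'er condition.

Let $(G_i,X_i)$ be independent copies of $(G,X)$. Given $n$, now choose $k$ with $2^{k-1}<(4n)^{1/b}\le2^k$. The number $h\equiv2^{-k}/(\sigma\sqrt n)$ has the exact order $\eps_n$. With probability at least $3/4$, all $G_i\le k$, and then $\zeta\in\Lambda_n\equiv h\Z^d$. On the other hand $\tilde Q(\Lambda_n)=0$, and the $\delta_n$-neighborhood of $\Lambda_n$ has $\Phi$-measure $O((\delta_n/h)^d)$. This proves (a).

By Markov's inequality, the event $\{\zeta\in\Lambda_n,\ \|\zeta\|^2\le4d\}$ has probability at least $1/2$. On it, the first coordinate of $\zeta$ takes $O(h^{-1})$ values and $\|\zeta\|^2$ takes $O(h^{-2})$ values. Their distribution functions thus have jumps of order at least $h$ and $h^2$. The corresponding functions for $\tilde Q$ are continuous. This proves (b) and the first part of (c). For $d=1$ it also proves the second part, since $\|\zeta\|^2$ then takes only $O(h^{-1})$ values on this event.

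Let $d\in\{2,3,4\}$, and set $a_2=a_4=0$ and $a_3=1$. For a prime $p\equiv1\pmod4$, the congruence $x'x\equiv a_d\pmod p$ has $2p-1$, $p^2+p$ and $p^3+p^2-p$ solutions for $d=2,3,4$ respectively \citep[Theorems 6.26 and 6.27]{LN}. Each count is at least $p^{d-1}(1+1/(2p))$. The reciprocals of these primes have a divergent sum. By the Chinese remainder theorem, for every $B$ there is an odd $M$ such that $x'x\equiv a_d\pmod M$ has at least $BM^{d-1}$ solutions.

As $M$ is odd, reduction modulo $M$ extends to dyadic rationals. The vector $X$ takes the value $0$ and each standard basis vector with positive probability. So the random walk $X_1+\dots+X_l$ modulo $M$ tends to the uniform law as $l\to\infty$. Fix $l$ such that every residue vector has probability at least $\frac34M^{-d}$. For all sufficiently large $n$, every residue vector occurs jointly with $G_1,\dots,G_l\le k$ with probability at least $\frac12M^{-d}$.

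With probability at least $1/2$, the other $n-l$ summands all have $G_i\le k$ and contribute to $\zeta$ a vector of squared norm at most $4d$. Conditioning on them, we see that for all sufficiently large $n$, with probability at least $B/(4M)$,
\[
Z=\zeta/h=2^k\sum_iX_i\in\Z^d,\qquad Z'Z\equiv a_d\pmod M,\qquad\|\zeta\|^2\le5d.
\]
On this event $Z'Z$ takes at most $6d/(Mh^2)$ values. Hence $\|\zeta\|^2$ has an atom of mass at least $Bh^2/(24d)$. Since $B$ is arbitrary, (c) follows. \epf

\pf{ of Proposition \ref{prop:emp}} Let $\phi_n$ be the empirical characteristic function. Then
\[
\Psi_n(t)\equiv1-|\phi_n(t)|^2=(1-1/n)U(t),
\]
where $U(t)$ is the U-statistic with kernel $W=1-\cos t'(X_{1,n}-X_{2,n})\in[0,2]$. For $\|t\|>R$ its mean $\Psi(t)$ is at least $c\|t\|^{-b}$. As in \citet{Hoeffding}, $U(t)$ is an average of means of $k\equiv\lfloor n/2\rfloor$ independent copies of $W$. Jensen's inequality and $e^{-W/2}\le1-W/4$ give $\E e^{-kU(t)/2}\le e^{-k\Psi(t)/4}$. So for $R<\|t\|\le T_n$,
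\[
P\{U(t)\le\Psi(t)/4\}\le e^{-k\Psi(t)/8}\le n^{-c/(24a_0^b)}.
\]
The annulus $R<\|t\|\le T_n$ contains an $n^{-2}$-net with at most $Cn^{d(2+1/b)}$ points. Take $a_0$ small and $n$ large. Outside an event of probability at most $n^{-\gamma}$, we then have $\Psi_n(t)\ge(c/8)\|t\|^{-b}$ at all points of the net.

On $\mathscr E_n$, the function $\Psi_n$ is Lipschitz with constant $2\bar\rho^{1/s}$. Also $\|t\|^{-b}\ge1/n$ on the annulus. For large $n$ it follows that $\Psi_n(t)\ge(c/16)\|t\|^{-b}$ on the whole annulus, and that $2R\le T_n\le n^{1/b}$. Finally, $1-|\phi_n|\ge\Psi_n/2$. \epf

\pf{ of Theorem \ref{thm:boot}} On $\mathscr E_n$ and outside the exceptional event of Proposition \ref{prop:emp}, the centered empirical measure satisfies (i) and (ii) with parameter $(b,c/32,R)$ and $T=T_n\le n^{1/b}$. Apply Theorem \ref{thm:general}, Corollary \ref{cor:convex} and Theorem \ref{thm:quadric} conditionally on the data. \epf

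\end{document}
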